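\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LS}{L_{\rm SGDA}}
\newcommand{\LG}{L_{\rm GDA}}
\newcommand{\LM}{L_{\rm MLSDA}}

\begin{document}
\title{Sharper Analysis of Sequential Decoding Complexity Using a Strong Converse Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Berry-Esseen bound of Chen, Han, Hartmann and Wu on the average complexity of the simplified generalized Dijkstra's algorithm (GDA) over the Gaussian channel replaces the metric of the maximum-likelihood codeword by that of the transmitted codeword. This paper accounts for the difference between the two metrics. The resulting bound holds for every binary linear code and every blocklength, and never exceeds the earlier one. At a fixed rate, and at signal-to-noise ratios (SNRs) where the replacement gives an exponent below that of exhaustive search, the gain is decided by the capacity of an explicit twisted channel. If this capacity is below the rate, the new bound is exponentially smaller for every code. If it is above the rate, the bound is asymptotically exact, constant factor included, for almost all systematic codes. For almost all systematic codes, the exact complexity exponent is also found at every SNR, both for the simplified GDA and for the same search with reliability ordering. Finally, for a fixed non-catastrophic, delay-free feedforward encoder of rate below one and free distance at least two, the complexity of the maximum-likelihood sequential decoding algorithm (MLSDA) is determined to first order in the message length, uniformly in the SNR.
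\end{abstract}

\section{Introduction}

Consider a memoryless channel whose output density is $q(t)$ for input $0$ and $q(-t)$ for input $1$. Arimoto's strong converse \cite{Ari} says that a code of length $n$ with $2^k$ equiprobable codewords is decoded correctly with probability at most
\begin{equation}\label{arimoto}
2^{-\rho k}\left(\int\left[\frac{q(t)^p+q(-t)^p}{2}\right]^{1/p}dt\right)^{n},
\qquad 0<\rho<1,\quad p=\frac1{1-\rho}.
\end{equation}
This holds at every blocklength, needs no information about the code, and decays exponentially at rates above capacity. We use a variant of it to measure by how much the most likely codeword beats the transmitted one.

That margin matters for priority-first maximum-likelihood (ML) decoders, such as the generalized Dijkstra's algorithm (GDA) \cite{HHC} and the maximum-likelihood sequential decoding algorithm (MLSDA) \cite{HCW}. They extend the nodes whose metric does not exceed that of the ML codeword. The average effort of the GDA is dominated by unusually noisy received vectors, and on these vectors the rate can be above capacity even when the actual channel is reliable.

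Han, Hartmann and Mehrotra \cite{HHM} bounded the average effort of the ordering-free, or simplified, GDA for long codes over the additive white Gaussian noise (AWGN) channel. Chen, Han, Hartmann and Wu \cite[Thm.~1]{CHHW} gave a bound for every blocklength. They first replace the ML metric by the metric of the transmitted codeword, which gives a code-independent quantity denoted here by $U$, and then overestimate $U$ by the Berry-Esseen inequality. Guessing codeword decoding \cite{Ma} examines essentially the same patterns as the simplified GDA, and its recent saddle-point analysis \cite{Wang} makes the same replacement. For the GDA with ordering, \cite{ITW} gives asymptotic bounds on the maximum effort and approximations to the average at large noise levels, while \cite{Yue} studies the related guesswork of ordered statistics decoding. Random-coding complexity exponents are known for noise guessing \cite{DLM,MCY}, a different decoder. From \cite{DLM} we borrow the idea that an incorrect codeword appears after about $2^{n-k}$ error patterns. For convolutional codes, Luo \cite{Luo} showed that optimality tests based on the sum log-likelihood become inefficient when the memory is fixed and the length grows.

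The present work proves the following for antipodal signaling over the AWGN channel. Asymptotic statements on block codes are for a fixed rational rate $R\in(0,1)$ and a fixed SNR.
\begin{itemize}
\item Theorem~\ref{t1} tightens \cite[Thm.~1]{CHHW} under the same hypotheses.
\item Theorem~\ref{t2} covers the SNRs at which $U$ is exponentially below $2^k$. If an explicit capacity $I$ is less than $R\ln2$, the new bound is exponentially smaller than $U$ for every code, and hence than every bound derived through $U$. If $I>R\ln 2$, the effort of the worst code, and of almost every systematic code, is $(1+o(1))Kn^{-1/2}e^{nG^*}$ with explicit $K$ and $G^*$.
\item Theorem~\ref{t3} gives the exact exponent for almost all systematic codes at every SNR, with and without ordering, for the evaluation function used in \cite{CHHW}.
\item Theorem~\ref{t4} gives an asymptotic equality for the MLSDA, uniform in the SNR, for a fixed non-catastrophic, delay-free feedforward encoder with rate below one and free distance at least two. Proposition~\ref{pc} shows that the MLSDA bound \cite[Thm.~2]{CHHW} fails for a catastrophic encoder.
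\end{itemize}

Section~\ref{s2} derives two general inequalities. Sections~\ref{s3} and~\ref{s4} treat the GDA and the MLSDA, and Section~\ref{s5} concludes. Two auxiliary propositions are in the Appendix.

In what follows, $\Phi$ is the standard Gaussian distribution function, $t^+=\max(t,0)$, $t^-=\max(-t,0)$, $[\ell]=\{0,\dots,\ell-1\}$, $\ip{u}{t}=\sum_ju_jt_j$, and $|c|$ is the Hamming weight of a binary word $c$.

\section{Strong Converse Inequality and Counting Bound}\label{s2}

For an $(n,k)$ binary linear code $\cC$, let $A(z)=\sum_{c\in\cC}z^{|c|}$ be its weight enumerator, and put
\[
\Delta(x)=\max_{c\in\cC}\,\bigl(-\ip cx\bigr)\ \ge 0,\qquad x\in\mathbb R^n .
\]
Counting weights on an information set alone gives $A(z)\le(1+z)^k$ for $0\le z\le1$.

The first lemma combines the H\"older step behind \eqref{arimoto} with a shift of all coordinates. The shift turns each bit error of an auxiliary decoder into a contribution to $\Delta$.

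\begin{lemma}\label{l1}
Let $q_0,\dots,q_{n-1}$ be positive integrable functions on $\mathbb R$. Let $s,\eta\ge0$, $0<\rho<1$, $p=1/(1-\rho)$, and
\begin{equation}\label{J}
J(q)=\int\left[\frac{q(t-\eta)^p+q(-t-\eta)^p}{2}\right]^{1/p}dt .
\end{equation}
Then
\[
\int e^{-s\Delta(x)}\prod_jq_j(x_j)\,dx\le\left[2^{-k}A(e^{-s\eta/\rho})\right]^{\rho}\prod_jJ(q_j).
\]
\end{lemma}

\begin{IEEEproof}
Let $\hat c(t)$ be the codeword minimizing $\ip ct$, which is unique for almost all $t$. Substitute $t_j=x_j+\eta$. Since $\ip{\hat c(t)}t\le0$,
\[
\Delta(x)\ge-\ip{\hat c(t)}x=\eta|\hat c(t)|-\ip{\hat c(t)}t\ge\eta|\hat c(t)| .
\]
Let $g_j$ be the integrand of $J(q_j)$, an even function, and let $g(t)=\prod_jg_j(t_j)$. By H\"older's inequality and $\rho p=p-1$, the integral in the lemma is at most
\[
\left(\int g(t)e^{-s\eta|\hat c(t)|/\rho}\,dt\right)^{\rho}
\left(\prod_j\int q_j(t-\eta)^pg_j(t)^{1-p}\,dt\right)^{1-\rho}.
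\]
In the second factor, averaging over $t\mapsto-t$ shows that the $j$th integral equals $J(q_j)$.

For the first factor, change the signs of $t$ on the support of a codeword $c$. This preserves $g$ and turns $\ip{c'}t$ into $\ip{c'\oplus c}t-\ip ct$, so it adds $c$ to $\hat c$. The $2^k$ sets $\{\hat c=c\}$ therefore have the same $g$-mass, and the first integral equals $2^{-k}A(e^{-s\eta/\rho})\prod_jJ(q_j)$.
\end{IEEEproof}

The second lemma counts light error patterns. Fix $a_0,\dots,a_{n-1}>0$ and write $w(u)=\ip ua$ for $u\in\{0,1\}^n$. For $S\subseteq[n]$ and $t\ge0$, define
\begin{gather*}
\cN_S(t)=\#\{u:\ \operatorname{supp}u\subseteq S,\ w(u)\le t\},\\
\Lambda_S(s)=\sum_{j\in S}\ln(1+e^{-sa_j}),\qquad
\Gamma_S(t)=\inf_{s\ge0}\,[st+\Lambda_S(s)] .
\end{gather*}
The subscript is omitted when $S=[n]$.

\begin{lemma}\label{l2}
The function $\Gamma_S$ is concave and non-decreasing, with $\Gamma_S(0)=0$ and $\Gamma_S\le|S|\ln2$. The difference $\Gamma-\Gamma_S$ is non-decreasing. Moreover,
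\[
\cN_S(t)\le e^{\Gamma_S(t)}\qquad\text{and}\qquad \cN(t)\ge\tfrac34\,e^{\Gamma(t)-4\sqrt n}.
\]
\end{lemma}

\begin{IEEEproof}
The first sentence is immediate from the definition. Let $m_S(s)=-\Lambda_S'(s)=\sum_{j\in S}a_j/(1+e^{sa_j})$. For $t>0$, the derivative $\Gamma_S'(t)$ is the minimizing $s$, namely $\min\{s\ge0:m_S(s)\le t\}$. Since $m_S\le m$, we get $\Gamma_S'\le\Gamma'$.

The upper bound follows by summing $e^{s(t-w(u))}$ over all $u$ supported on $S$.

For the lower bound we may assume $t>0$. Choose $s>0$ with $m(s)+2\sqrt n/s=t$, and give $u$ the probability $e^{-sw(u)-\Lambda(s)}$. Then $sw(u)$ has mean $st-2\sqrt n$ and variance at most $\sum_j(sa_j)^2e^{-sa_j}\le n$. By Chebyshev's inequality, the patterns with $st-4\sqrt n\le sw(u)\le st$ have total probability at least $3/4$. Each of them has probability at most $e^{4\sqrt n-\Gamma(t)}$.
\end{IEEEproof}

\section{Analysis of the Computational Effort of the GDA}\label{s3}

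\subsection{Notation and definitions}

Let $\cC$ be an $(n,k)$ binary linear code whose first $k$ positions form an information set, and let $R=k/n$. The SNR per channel bit is $\gamma=R\gamma_b>0$. By symmetry, we assume that the zero codeword is sent. The log-likelihood ratios $\phi_j$ are then independent Gaussian variables with mean $4\gamma$ and variance $8\gamma$. Their density $f$ satisfies $f(-t)=e^{-t}f(t)$.

Let $a_j=|\phi_j|$ be the reliabilities and $y_j={\bf 1}\{\phi_j<0\}$ the hard decisions. The metrics of the transmitted codeword and of the ML codeword are
\[
W=w(y)=\sum_j\phi_j^-,\qquad \zeta=\min_{c\in\cC}w(c\oplus y)=W-\Delta(\phi),
\]
where the last equality follows from $w(c\oplus y)=W+\ip c\phi$.

For $s\ge0$, define the twisted functions
\[
q^{(1)}(t)=f(t)(1+e^{-st}),\qquad q^{(2)}(t)=f(t)e^{st^-}<q^{(1)}(t).
\]
Both satisfy $q^{(i)}(-t)=e^{-(1-s)t}q^{(i)}(t)$. Their integrals are
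\[
M_1(s)=1+e^{-4\gamma s(1-s)},\qquad
M_2(s)=\Phi(\sqrt{2\gamma})+e^{-4\gamma s(1-s)}\Phi\bigl(-(1-2s)\sqrt{2\gamma}\bigr).
\]

In asymptotic statements, $\gamma$ and $R=k_0/n_0\in(0,1)$ are fixed, and $n$ runs through the multiples of $n_0$. The \emph{random code} has generator matrix $[I_k\,|\,P]$ with $P$ uniform. ``For almost all codes'' refers to convergence in probability for this code. We write $D=2^{n-k}$, and $\E$ denotes expectation over the noise only.

\subsection{Brief description of the GDA}

The simplified GDA keeps a stack of paths in the code tree. It repeatedly replaces the path of least value by its successors, and stops when that path has length $n$. The value of $x=(x_0,\dots,x_{\ell-1})$ is
\[
\sum_{j<\ell}\bigl(\phi_j-(-1)^{x_j}\bigr)^2+\sum_{j\ge\ell}(a_j-1)^2
=\sum_{j<n}(a_j-1)^2+4\sum_{j<\ell}(x_j\oplus y_j)a_j .
\]
Paths are thus compared by the metric $\sum_{j<\ell}(x_j\oplus y_j)a_j$.

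The GDA with ordering runs the same search after moving to the front the information set chosen greedily in decreasing order of reliability. As in \cite{CHHW}, the efforts $\LS$ and $\LG$ are the average numbers of branch metric computations caused by paths of length less than $k$, two for each extension.

\begin{lemma}\label{l3}
Almost surely, a path of length less than $k$ is extended if and only if its metric is at most $\zeta$. Hence
\begin{equation}\label{exact}
\LS=2\sum_{\ell<k}\E\,\cN_{[\ell]}(\zeta).
\end{equation}
For either algorithm, if $B$ is the information set that it uses, the effort lies between $\E\,\cN_B(\zeta)$ and $2k\,\E\,\cN_B(\zeta)$.
\end{lemma}

\begin{IEEEproof}
Apart from ties, this is the standard property of best-first search \cite{DP}. Some prefix of the ML codeword is always in the stack, so no path of metric above $\zeta$ is extended. Metrics do not decrease along a path, so a path of metric below $\zeta$ is extended before the search stops. Distinct patterns almost surely have distinct weights, so a path of metric exactly $\zeta$ is a prefix of the unique ML codeword, and is extended. For the last claim, note that adding one position to $S$ multiplies $\cN_S$ by a factor between $1$ and $2$.
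\end{IEEEproof}

\subsection{Computational effort for arbitrary codes}

Replacing $\zeta$ by $W$ in \eqref{exact} gives
\begin{equation}\label{U}
U=2\sum_{\ell<k}\E\,\cN_{[\ell]}(W)
=2\sum_{\ell=0}^{k-1}\sum_{d=0}^{\ell}\binom{\ell}{d}
\Pr\Bigl\{\sum_{j<d}\phi_j+\sum_{j\ge\ell}\min(\phi_j,0)\le0\Bigr\}.
\end{equation}
The bound of \cite[Thm.~1]{CHHW} replaces each probability in \eqref{U} by an upper estimate ${\cal B}(d,n-\ell,\gamma)$. It is therefore at least $U$.

\begin{theorem}[Complexity of the simplified GDA]\label{t1}
For every $(n,k)$ binary linear code and every $\gamma>0$, we have $\LS\le\min\{U,V\}$, where
\[
V=\inf_{s,\eta\ge0,\ 0<\rho<1}\ 2\left[2^{-k}A(e^{-s\eta/\rho})\right]^{\rho}
\sum_{\ell=0}^{k-1}J(q^{(1)})^{\ell}\,J(q^{(2)})^{n-\ell}
\]
and $J$ is given by \eqref{J}. Replacing $A(z)$ by $(1+z)^k$ gives a bound $\bar V\ge V$ that depends only on $n$, $k$ and $\gamma$.
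\end{theorem}

\begin{IEEEproof}
The bound $U$ follows from $\zeta\le W$. By Lemma~\ref{l2} and the identity $e^{st^-}(1+e^{-s|t|})=1+e^{-st}$,
\[
\cN_{[\ell]}(\zeta)\le e^{s\zeta+\Lambda_{[\ell]}(s)}
=e^{-s\Delta(\phi)}\prod_{j<\ell}(1+e^{-s\phi_j})\prod_{j\ge\ell}e^{s\phi_j^-}.
\]
Take expectations, apply Lemma~\ref{l1} with $q_j=q^{(1)}$ for $j<\ell$ and $q_j=q^{(2)}$ otherwise, and use \eqref{exact}.
\end{IEEEproof}

To compare $U$ with $V$, put $R_1=R$, $R_2=1-R$ and
\[
G(s)=R_1\ln M_1(s)+R_2\ln M_2(s).
\]
This function is strictly convex, with $G(0)=R\ln2$, $G'(0)=(1-R)\E\phi_0^--2R\gamma$ and $G'(1/2)>0$. Suppose that
\begin{equation}\label{star}
2R\gamma>(1-R)\,\E\phi_0^- .
\end{equation}
Then $G$ has a unique minimizer $s^*\in(0,1/2)$, and $G^*=G(s^*)<R\ln2$. With all quantities evaluated at $s=s^*$, define
\[
I=\ln2-\sum_{i=1}^2\frac{R_i}{M_i}\int q^{(i)}(t)\ln\bigl(1+e^{-(1-s)t}\bigr)dt,
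\qquad
K=\frac{2M_2}{(M_1-M_2)\,s\sqrt{2\pi G''(s)}} .
\]
Thus $I$ is the weighted average of the capacities, in nats, of the two symmetric channels with output densities $q^{(i)}(\pm t)/M_i$.

\begin{theorem}[Accuracy of the bounds]\label{t2}
Fix $R$ and $\gamma$ satisfying \eqref{star}.
\begin{enumerate}
\item[(a)] $U=(1+o(1))\,Kn^{-1/2}e^{nG^*}$.
\item[(b)] If $I<R\ln2$, there is $\varepsilon=\varepsilon(R,\gamma)>0$ such that every code of rate $R$, of any length $n$, satisfies
\[
\LS\le\bar V\le2k\,e^{n(G^*-\varepsilon)} .
\]
\item[(c)] If $I>R\ln2$, then $\LS/U\to1$ for almost all codes. In particular,
\[
\max_{\cC}\LS=(1+o(1))\,Kn^{-1/2}e^{nG^*}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $s=s^*$ throughout.

(a) We follow the method of Bahadur and Rao \cite{BR}. Let $X^{(1)}$ have law $(\delta_0+e^{-st}f(t)\,dt)/M_1$, where $\delta_0$ is the unit mass at $0$. Let $X^{(2)}$ have the law of $\min(\phi_0,0)$ reweighted by $e^{-st}/M_2$. Let $Y_\ell$ be the sum of $\ell$ copies of $X^{(1)}$ and $n-\ell$ copies of $X^{(2)}$, all independent. A change of measure in \eqref{U} gives
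\[
\E\,\cN_{[\ell]}(W)=M_1^\ell M_2^{n-\ell}\,T_\ell,\qquad
T_\ell=\E\bigl[e^{sY_\ell}{\bf 1}\{Y_\ell\le0\}\bigr]=\int_0^\infty se^{-st}\Pr\{-t\le Y_\ell\le0\}\,dt .
\]
Apply the Berry-Esseen inequality to $n-k$ of the copies of $X^{(2)}$. It shows that $Y_\ell$ falls in any unit interval with probability $O(n^{-1/2})$, uniformly in the interval and in $\ell\le k$. Thus $T_\ell=O(n^{-1/2})$ uniformly.

Now fix $i\ge1$. A block of $k_0$ copies of $X^{(1)}$ and $n_0-k_0$ copies of $X^{(2)}$ has a non-lattice sum, with mean $-n_0G'(s)=0$ and variance $n_0G''(s)$. The variable $Y_{k-i}$ consists of $n/n_0-i$ such blocks and an independent remainder whose law does not depend on $n$.

The local limit theorem \cite{Stone} states that a sum $Z$ of a growing number of i.i.d.\ centered non-lattice variables with finite variance satisfies $\sqrt{2\pi\operatorname{Var}Z}\,\Pr\{x\le Z\le x+t\}\to t$, for fixed $x$ and $t>0$. By dominated convergence, $\sqrt{2\pi nG''(s)}\,T_{k-i}\to1/s$. Since
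\[
U=2e^{nG^*}\sum_{i=1}^k(M_2/M_1)^i\,T_{k-i}
\]
and $M_2<M_1$, a second use of dominated convergence proves (a).

(b) For $q=q^{(i)}$, put $b(t)=[q(t-\eta)+q(-t-\eta)]/2$ and $\pi(t)=q(t-\eta)/(2b(t))$. Then $\int b=M_i$ and
\[
J(q)=\int b(t)\,e^{\rho[\ln2-h_p(\pi(t))]}\,dt,\qquad
h_p(\pi)=\frac{\ln[\pi^p+(1-\pi)^p]}{1-p}\in[0,\ln2].
\]
As $\rho\downarrow0$, $h_p$ tends to the binary entropy $h$. Hence
\[
\ln J(q^{(i)})=\ln M_i+\rho I_i(\eta)+o(\rho),\qquad
I_i(\eta)=\ln2-\frac1{M_i}\int b(t)h(\pi(t))\,dt .
\]
The function $I_i$ is continuous in $\eta$, because $b$ varies continuously in $L^1$, and $h(\pi)$ is bounded and varies continuously at each $t$. At $\eta=0$ we have $1/\pi(t)=1+e^{-(1-s)t}$ and, by symmetry, $\int bh(\pi)=\int q\ln(1/\pi)$. Thus $\sum_iR_iI_i(0)=I$, and we can fix $\eta>0$ with $\sum_iR_iI_i(\eta)<R\ln2$.

Since $J(q^{(2)})\le J(q^{(1)})$,
\begin{align*}
\frac1n\ln\frac{\bar V}{2k}
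&\le\rho R\ln\frac{1+e^{-s\eta/\rho}}2+\sum_iR_i\ln J(q^{(i)})\\
&=G^*-\rho\Bigl[R\ln2-\sum_iR_iI_i(\eta)\Bigr]+o(\rho).
\end{align*}
The right side does not depend on $n$, and it is less than $G^*$ for small $\rho$.

(c) By \eqref{exact} and \eqref{U},
\[
0\le U-\LS\le2k\,\E\bigl[\cN_{[k]}(W)\,{\bf 1}\{\zeta<W\}\bigr].
\]
A nonzero word belongs to the random code with probability at most $1/D$. Given $\phi$, the probability that $\zeta<W$ is therefore at most
\[
\min\{1,\cN(W)/D\}\le\Bigl[D^{-1}\prod_j\bigl(1+e^{-(1-s)\phi_j}\bigr)\Bigr]^{\rho},\qquad0\le\rho\le1,
\]
as in Gallager's bound \cite{Gal}. Also $\cN_{[k]}(W)\le\prod_{j<k}(1+e^{-s\phi_j})\prod_{j\ge k}e^{s\phi_j^-}$. The average of $U-\LS$ over codes is thus at most $2k\,e^{nG^*+n\psi(\rho)}$, where
\[
\psi(\rho)=\sum_iR_i\ln\int\frac{q^{(i)}(t)}{M_i}\bigl(1+e^{-(1-s)t}\bigr)^\rho dt-\rho(1-R)\ln2 .
\]
Here $\psi(0)=0$ and $\psi'(0)=R\ln2-I<0$. By (a), the average of $(U-\LS)/U$ is exponentially small, and Markov's inequality completes the proof.
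\end{IEEEproof}

Three remarks locate these cases.

First, $I$ is strictly less than the capacity $\ln2-\E\ln(1+e^{-\phi_0})$ of the actual channel. Indeed, $q^{(i)}/f$ and $\ln(1+e^{-(1-s)t})$ are both non-increasing, so $\ln2-I\ge\E\ln(1+e^{-(1-s)\phi_0})$. By Gibbs' inequality this exceeds $\E\ln(1+e^{-\phi_0})$. So, subject to \eqref{star}, case (b) covers all SNRs up to the Shannon limit and, by continuity, an interval beyond it. This range is non-empty for every $R\ge1/2$, since it contains $\gamma=1/8$.

Second, $\ln(1+x)\le\sqrt x$ and $M_i\ge1$ give $\ln2-I\le2e^{-\gamma(1-s^2)}\le2e^{-3\gamma/4}$. At every rate, case (c) therefore holds for all sufficiently large $\gamma$.

Third, if \eqref{star} fails, the central limit theorem gives $U\ge\E\,\cN_{[k]}(W)\ge(\frac12-o(1))2^k$. For $R>1/2$ this too is exponentially loose for every code. To see this, take the codeword that agrees with $y$ on $[k]$. Given the reliabilities, it differs from $y$ in each other position with probability at most $1/2$, so $\E\zeta\le(n-k)\E a_0/2$. Since $\zeta$ is a $\sqrt n$-Lipschitz function of $\phi$, Gaussian concentration makes $\Pr\{\zeta>n\E a_0/4\}$ exponentially small, uniformly in the code. By Chernoff's bound, so is $2^{-k}\E\,\cN_{[k]}(n\E a_0/4)$.

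\subsection{Computational effort for almost all codes}

The next theorem needs no condition on the SNR, and it also allows ordering. For $\beta>0$, let
\[
v_\beta(a)=\frac{(1-R)\ln2-\ln(1+e^{-\beta a})}{\beta}.
\]
For a function $\chi$ with values in $\{0,1\}$, let
\[
\Psi_\chi(\beta;\theta,\kappa,\xi)=\ln\E\Bigl[e^{\theta\phi_0^-+\kappa v_\beta(a_0)+\xi(R-\chi(a_0))}
\bigl(1+\chi(a_0)e^{-(\theta+\kappa)a_0}\bigr)\Bigr].
\]
We use the constant functions $1$ and $0$, and the functions $\chi_\alpha(a)={\bf 1}\{a>\alpha\}$.

\begin{theorem}[Exact exponents]\label{t3}
Fix a rational $R\in(0,1)$ and $\gamma>0$. For almost all codes, $n^{-1}\ln\LS\to E_{\rm SGDA}$ and $n^{-1}\ln\LG\to E_{\rm GDA}$, where
\begin{align*}
E_{\rm SGDA}&=\sup_{\beta>0}\ \inf_{\theta,\kappa\ge0}\ \bigl[R\,\Psi_1(\beta;\theta,\kappa,0)+(1-R)\Psi_0(\beta;\theta,\kappa,0)\bigr],\\
E_{\rm GDA}&=\sup_{\alpha,\beta>0}\ \inf_{\theta,\kappa,\xi\ge0}\ \Psi_{\chi_\alpha}(\beta;\theta,\kappa,\xi).
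\end{align*}
\end{theorem}

\begin{IEEEproof}
Without ordering, let $S=[k]$ and $\chi_j={\bf 1}\{j<k\}$. With ordering, let $S$ be the set of the $k$ most reliable positions and $\chi_j=\chi_\alpha(a_j)$. In both cases $S$ does not depend on the code. Write $E_*$ for the claimed exponent, and put
\[
\tau_\beta=\sum_jv_\beta(a_j)=\frac{\ln D-\Lambda(\beta)}\beta .
\]

The greedy information set $B$ contains a maximal independent subset of the $k$ most reliable positions. By Proposition~\ref{pr} in the Appendix, with probability tending to one the code is such that $|S\setminus B|\le\lceil2\sqrt n\rceil$ for every $\phi$. Then $\cN_B/\cN_S=e^{O(\sqrt n)}$. By Lemma~\ref{l3}, it suffices in both cases to prove that $n^{-1}\ln\E\,\cN_S(\zeta)\to E_*$ in probability.

\emph{Step 1: averaging over the code.} Fix $\phi$, and let $t=w(u)$ for some $u$ supported on $S$. There are $\cN(t)-1$ patterns $u'$ lighter than $u$. For at least $\cN(t)-1-D$ of them, $u'\oplus y$ is nonzero on $[k]$. Each such word is a codeword with probability $1/D$. Two of these events are independent if the words differ on $[k]$, and disjoint otherwise. The number of codewords among them thus has variance at most its mean. By Chebyshev's inequality and $\zeta\le W$,
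\begin{equation}\label{cheb}
\Pr\{\zeta\ge t\mid\phi\}\le{\bf 1}\{t\le W\}\min\{1,3D/\cN(t)\}.
\end{equation}

The function $\hat h(x)=\ln(1+e^{-x})+x/(1+e^x)$ decreases from $\ln2$ to $0$ on $[0,\infty)$. Define $\beta_0>0$ by $\sum_j\hat h(\beta_0a_j)=\ln D$, and let $\tau=-\Lambda'(\beta_0)>0$. Then $\Gamma(\tau)=\ln D$ and $\tau=\tau_{\beta_0}$. Put
\[
Z=\exp\Gamma_S(\min\{W,\tau\})\in[1,2^k].
\]

Suppose $u$ is the $i$th lightest pattern supported on $S$, and $t=w(u)\le W$. Then $i=\cN_S(t)\le e^{\Gamma_S(t)}$. If $t\le\tau$, the right side of \eqref{cheb} is at most $1\le Z/i$. If $t>\tau$, Lemma~\ref{l2} bounds it by
\[
4e^{4\sqrt n}e^{\Gamma(\tau)-\Gamma(t)}\le4e^{4\sqrt n}e^{\Gamma_S(\tau)-\Gamma_S(t)}\le4e^{4\sqrt n}Z/i .
\]
Summing over $i\le2^k$ shows that the average of $\E\,\cN_S(\zeta)$ over codes is at most $4(k+1)e^{4\sqrt n}\,\E Z$.

\emph{Step 2: the upper bound.} Let $b=\lceil2n/\ln n\rceil$. Call $\phi$ \emph{regular} if all $a_j$ lie in $[e^{-n},n]$ and no interval $((i-1)/n,i/n]$ with $1\le i\le n^2$ contains $b$ or more of them. If $c$ bounds the density of $a_0$, the probability of irregularity is at most
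\[
cne^{-n}+n\Pr\{a_0>n\}+n^2c^b/b!=O(ne^{-n}).
\]
Since $1\le Z\le2^k$, irregular vectors contribute $o(\E Z)$ to $\E Z$.

Let $\phi$ be regular, and define $x_R$ by $\hat h(x_R)=(1-R)\ln2$. Then $x_R/n\le\beta_0\le x_Re^n$. A fixed geometric grid of $O(n^2)$ points therefore contains a $\beta$ with $\beta_0\le\beta\le(1+1/n)\beta_0$. Since $\Lambda$ is decreasing, $\tau\le(1+1/n)\tau_\beta$. Concavity and $\Gamma_S(0)=0$ give $\Gamma_S((1+1/n)t)\le(1+1/n)\Gamma_S(t)\le\Gamma_S(t)+1$. Hence, for all $\theta,\kappa\ge0$,
\[
\ln Z\le1+\Gamma_S(\min\{W,\tau_\beta\})\le1+\theta W+\kappa\tau_\beta+\Lambda_S(\theta+\kappa).
\]

With ordering, let $\alpha$ be the least multiple of $1/n$ that is at least $\min_{j\in S}a_j$. It takes at most $n^2$ values. The set $\{j:\chi_j=1\}$ is then contained in $S$ and omits fewer than $b$ of its elements. Without ordering, this set equals $S$. In both cases, for all $\theta,\kappa,\xi\ge0$,
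\[
Z\le e\,2^{b}\prod_je^{\theta\phi_j^-+\kappa v_\beta(a_j)+\xi(R-\chi_j)}\bigl(1+\chi_je^{-(\theta+\kappa)a_j}\bigr).
\]
Partition the regular vectors according to the $O(n^4)$ possible grid values. On each part, bound the contribution to $\E Z$ by the full expectation of this product, which factorizes, and optimize $\theta,\kappa,\xi$ for that part. This gives $\E Z\le e^{nE_*+o(n)}$. Step~1 and Markov's inequality yield the upper bound in probability.

\emph{Step 3: the lower bound.} Fix $\alpha,\beta,\delta>0$. For $u\in\{0,1\}^n$, let ${\cal E}_u$ be the event that $u_j\le\chi_j$ for all $j$ and
\[
w(u)<W-\delta n,\qquad w(u)<\tau_\beta-\delta n,\qquad \sum_j\chi_j<k-\delta n .
\]
The last condition is dropped when there is no ordering. Put $Q_\delta=\sum_u\Pr({\cal E}_u)$.

On ${\cal E}_u$, the pattern $u$ is supported on $S$, and $\cN(w(u))\le e^{\beta w(u)+\Lambda(\beta)}\le De^{-\beta\delta n}$. Since $w(u)<W$, the inequality $\zeta<w(u)$ requires a nonzero codeword $c$ with $w(c\oplus y)<w(u)$. Given $\phi\in{\cal E}_u$, this has probability at most $e^{-\beta\delta n}$. Apply Markov's inequality to the function of the code $\sum_u\Pr\{{\cal E}_u,\ \zeta<w(u)\mid\cC\}$. It shows that
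\[
\E\,\cN_S(\zeta)\ge Q_\delta/2
\]
with probability at least $1-2e^{-\beta\delta n}$.

To estimate $Q_\delta$, give the pair $(\phi_j,u_j)$ the finite measure $f(\phi_j)\,d\phi_j$ times counting measure on $\{u_j\le\chi_j\}$, and set
\[
X_j=\bigl(u_ja_j-\phi_j^-,\ \ u_ja_j-v_\beta(a_j),\ \ \chi_j-R\bigr).
\]
The last coordinate is again dropped when there is no ordering. Then $Q_\delta$ is the product measure of the set where all coordinates of $\sum_jX_j$ are below $-\delta n$. The logarithm of the integral of $e^{-\ip{(\theta,\kappa,\xi)}{X_j}}$ is the corresponding $\Psi$.

We apply Proposition~\ref{pl} in the Appendix. Without ordering, we first group the positions into identical blocks of length $n_0$, each containing $k_0$ positions of $[k]$. The proposition requires a probability measure with bounded density under which every coordinate has negative mean. Take $u_j=0$ and a large $T$.
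\begin{itemize}
\item Without ordering, let $\phi_j$ be uniform on $[-T-1,-T]$.
\item With ordering, use this law with probability $R'<R$, and the uniform law on $[-\alpha,-\alpha/2]$ otherwise. The mean of $\ln(1+e^{-\beta a_j})$ is at most $e^{-\beta T}+(1-R')\ln(1+e^{-\beta\alpha/2})$. This is below $(1-R)\ln2$ when $R'$ is close to $R$ and $T$ is large.
\end{itemize}
In both cases the requirement is met. So $\sup_\delta\liminf_nn^{-1}\ln Q_\delta$ is at least the inner infimum in the definition of $E_*$. Taking the supremum over $\alpha$ and $\beta$ completes the proof.
\end{IEEEproof}

Guessing codeword decoding with the stopping rule of \cite{Ma} re-encodes $\cN_{[k]}(\zeta)$ patterns, up to one. Its exponent for almost all codes is therefore also $E_{\rm SGDA}$.

\subsection{Numerical remarks}

The following values for $R=1/2$ come from coarse quadrature, and no proof uses them. Condition \eqref{star} holds above $\gamma_b\approx-7.2$~dB, and $I$ crosses $R\ln2$ near $2.9$~dB. The exponential gain for every code thus appears to reach well beyond the Shannon limit of about $0.2$~dB. At very low SNR, $U$ has an exponent of $0.5$ bit per position, whereas $E_{\rm SGDA}$ is about $0.35$ bit.

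\section{Analysis of the Computational Effort of the MLSDA}\label{s4}

\subsection{Notation and definitions}

Fix a feedforward $(n,k,m)$ binary convolutional encoder with $k<n$. It is terminated after $L$ input blocks, so the length is $N=n(L+m)$ and $\gamma=kL\gamma_b/N$. We rescale the received values to be independent Gaussian variables $r_i$ with mean $\mu=\sqrt{2\gamma}$ and variance one. Metrics, including $W$ and $\zeta$, are computed with $|r_i|$ in place of $a_i$.

A \emph{segment} is a path that starts at the zero state with a nonzero input and visits the zero state again at most at its end. A \emph{detour} is a segment that ends at the zero state. We consider three conditions.
\begin{enumerate}
\item[(i)] The encoder is non-catastrophic: the zero-input loop at the zero state is the only cycle of weight zero in the state diagram.
\item[(ii)] It is delay-free: the first branch of every segment has positive weight.
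\item[(iii)] Its free distance is at least two: every detour has weight at least two.
\end{enumerate}
For a state $j\ne0$, let $d_j$ be the least weight of a segment ending at $j$. Finally, let
\[
\nu=\frac{N\,\E r_0^-}{\mu}=N\left[\frac{e^{-\gamma}}{\sqrt{4\pi\gamma}}-\Phi(-\sqrt{2\gamma})\right].
\]

\subsection{Brief description of the MLSDA}

The MLSDA \cite{HCW} is Dijkstra's search on the trellis, with path metric $\sum_i(x_i\oplus y_i)|r_i|$. Let $F(j,\ell)$ be the least metric of a path to state $j$ at level $\ell$. This node is extended at most once. It is extended if $F(j,\ell)<\zeta$ or if it lies on the output path, and it is not extended if $F(j,\ell)>\zeta$. As in \cite{CHHW}, $\LM$ is $2^k$ times the average number of extended nodes at levels below $L$.

\subsection{Computational effort of the MLSDA}

\begin{theorem}[Complexity of the MLSDA]\label{t4}
For a fixed encoder satisfying (i)--(iii),
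\[
\lim_{L\to\infty}\ \sup_{\gamma>0}\ \left|\frac{\LM}{2^kL}-1-\sum_{j\ne0}\Bigl(1-\frac{d_j}{\nu}\Bigr)^+\right|=0 .
\]
\end{theorem}

\begin{IEEEproof}
By passing to subsequences, it suffices to treat SNRs $\gamma(L)$ for which $\nu\to\nu_\infty\in[0,\infty]$. Fix $z\in(0,1)$ and let $\ell=\lfloor zL\rfloor$. We show that the probability of extending $(j,\ell)$ tends to one if $j=0$ or $d_j<\nu_\infty(1-z)$, and to zero if $d_j>\nu_\infty(1-z)$. Integrating over $z$ then gives the theorem, by bounded convergence.

\emph{Case $\nu_\infty=\infty$.} Considering $\mu\le1$ and $\mu>1$ separately shows that $N\E r_0^-/(1+\mu)\to\infty$. Since $k<n$, the code has a nonzero polynomial parity check. Its shifts give at least $cN$ checks with disjoint supports between levels $\ell$ and $L$, all of the same weight $b$, where $c>0$ depends only on $z$ and the encoder.

For such a check, on positions $i_1,\dots,i_b$, put
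\[
X=r_{i_1}^-\,{\bf 1}\{r_{i_1}\ge-1,\ r_{i_2}\ge1,\ \dots,\ r_{i_b}\ge1\}.
\]
If $X>0$, then $y$ violates the check, so every codeword has metric at least $X$ on its support. On $t>0$, the density of $r_0^-$ is proportional to $e^{-\mu t-t^2/2}$, so the share of $\E r_0^-$ coming from $(0,1]$ increases with $\mu$. Hence $\E X\ge c'\E r_0^-$, with $c'>0$ independent of $\mu$. Also $\operatorname{Var}X\le\E X$. By Chebyshev's inequality, the metric of the ML path beyond level $\ell$, divided by $1+\mu$, tends to infinity in probability.

On the other hand, every node at level $\ell$ can be reached from the ML path at level $\ell-m$. The extra metric is at most the sum of $|r_i|$ over $mn$ fixed positions, which has mean $O(1+\mu)$. Thus $F(j,\ell)<\zeta$ with probability tending to one.

\emph{Case $\nu_\infty<\infty$.} Now $\mu\to\infty$. Since $\E r_0^-\sim e^{-\mu^2/2}/(\sqrt{2\pi}\mu^2)$, we have $N=O(\mu^3e^{\mu^2/2})$.

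Let $\sigma$ be the number of states. Any $\sigma$ consecutive branches of a segment contain a cycle, and so have positive weight by (i). A segment of weight $d$ therefore has length less than $\sigma(d+1)$, and $d\ge1$ by (ii). Hence, for a constant $K_0$, at most $K_0^d$ segments of weight $d$ end at any given level.

By (iii), the probability that some detour $x$ has $\ip xr\le0$ is at most
\[
N\sum_{d\ge2}K_0^de^{-d\mu^2/2}\to0 .
\]
Outside this event, the zero path is the ML path, so $(0,\ell)$ is extended and $\zeta=W$. Moreover, deleting a detour from a path lowers its metric. So for $j\ne0$,
\begin{equation}\label{gap}
F(j,\ell)-\zeta=\min_x\,\ip xr-\sum_{i\ge\ell n}r_i^-,
\end{equation}
where $x$ runs over the segments ending at $(j,\ell)$.

For fixed $\epsilon\in(0,1)$, the probability that one of these segments has $\bigl|\ip xr-\mu|x|\bigr|>\epsilon\mu|x|$ is at most $2\sum_{d\ge1}K_0^de^{-\epsilon^2\mu^2d/2}\to0$. The minimum in \eqref{gap}, divided by $\mu$, thus tends to $d_j$ in probability. The sum in \eqref{gap}, divided by $\mu$, has mean tending to $\nu_\infty(1-z)$ and variance at most $N\E[(r_0^-)^2]/\mu^2=O(1/\mu)$. Therefore $(F(j,\ell)-\zeta)/\mu\to d_j-\nu_\infty(1-z)$ in probability, as required.
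\end{IEEEproof}

At a fixed SNR we have $\nu\to\infty$, and almost the whole trellis is searched, in agreement with \cite{Luo}. Theorem~\ref{t4} also describes the entire passage from this Viterbi-like effort to the minimum $2^kL$. Since $\nu\sim Ne^{-\gamma}/(4\sqrt\pi\,\gamma^{3/2})$ for large $\gamma$, the passage occurs at $\gamma=\ln N-\frac32\ln\ln N+O(1)$.

\subsection{Comparison with the earlier bound}

In \cite[Thm.~2]{CHHW} it is stated, with no condition on the encoder, that
\begin{equation}\label{old}
\LM\le2^k\sum_{\ell<L}\sum_j{\cal B}\bigl(d_j^*(\ell),N-\ell n,\gamma\bigr),
\end{equation}
where $d_j^*(\ell)$ is the least weight of a path to $(j,\ell)$. The proof conditions on which path survives at a node, and then drops the conditioning, although the survivor depends on the noise. The next example shows that this can change the answer.

\begin{proposition}\label{pc}
Take the catastrophic $(2,1,1)$ encoder that outputs the modulo-two sum of the current and previous inputs twice, and choose $\gamma$ so that $\nu=1$. As $L\to\infty$, the right side of \eqref{old} is $(2+o(1))L$, whereas $\LM\ge(2\sqrt2-o(1))L$.
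\end{proposition}

\begin{IEEEproof}
Here $\mu\to\infty$, $\ln L\sim\mu^2/2$, $d_0^*(\ell)=0$ and $d_1^*(\ell)=2$ for $\ell\ge1$. Let $Y$ be the sum of two copies of $r_0$ and $N-2\ell$ copies of $-r_0^-$, all independent. Then $\E Y\ge\mu$. The definition in \cite[Lemma~2]{CHHW} gives ${\cal B}(0,N-2\ell,\gamma)=1$ and
\[
{\cal B}(2,N-2\ell,\gamma)\le\Phi(-\E Y/\sqrt2)+\min_{s\ge0}\E e^{-sY}.
\]
Since $\E e^{r_0^-}-1\sim\E r_0^-=\mu/N$, we have $\E e^{-Y}\le e^{-2\mu+1+(1+o(1))\mu}\to0$, uniformly in $\ell$. This proves the first claim.

The branch sums $r_{2i}+r_{2i+1}$ are independent Gaussian variables with mean $2\mu$ and variance $2$. For fixed $z>0$, the minimum of $(z+o(1))L$ of them, divided by $\mu$, tends to $2-\sqrt2$ in probability. With probability tending to one they are thus all positive. The zero path is then the ML path, and its $L$ nodes below level $L$ are extended.

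For each $i<\ell$, some path to $(1,\ell)$ is nonzero on branch $i$ only. As in \eqref{gap}, the node $(1,\lfloor zL\rfloor)$ is therefore extended with probability tending to one whenever $2-\sqrt2<1-z$. This adds $(\sqrt2-1-o(1))L$ nodes on average.
\end{IEEEproof}

\section{Conclusions}\label{s5}

The looseness of the Berry-Esseen bound at low SNR was attributed in \cite{CHHW} to the estimate of the tail probabilities. For long codes there is a further cause, which no tail estimate can remove. Under \eqref{star}, replacing the ML metric by the transmitted metric loses an exponential factor for every code when $I<R\ln2$. When $I>R\ln2$, it loses only a factor $1+o(1)$ for almost all codes. For almost all codes, Theorem~\ref{t3} gives the true exponent at every SNR.

Some questions are not settled here. We have not found the exponent of the worst code when $I<R\ln2$; it lies between $E_{\rm SGDA}$ and the exponent of $\bar V$. The gains proved over $U$ are asymptotic, and we have not evaluated $V$ for short codes. Whether \eqref{old} holds at every finite length for non-catastrophic encoders is also left open.

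\section*{Appendix}

Both propositions below are routine, and are proved for completeness.

\begin{proposition}\label{pr}
With probability tending to one, every $k$ columns of $[I_k\,|\,P]$ have rank greater than $k-\lceil2\sqrt n\rceil$.
\end{proposition}

\begin{IEEEproof}
After the chosen unit columns are eliminated, the rank deficiency of $k$ given columns equals the nullity of a uniform square submatrix of $P$, say of order $b$. The space $\mathbb F_2^b$ has at most $4\cdot2^{j(b-j)}$ subspaces of dimension $j$, and each lies in the kernel with probability $2^{-jb}$. The nullity is thus at least $j$ with probability at most $4\cdot2^{-j^2}$. Take $j=\lceil2\sqrt n\rceil$ and sum over at most $2^n$ sets of columns.
\end{IEEEproof}

\begin{proposition}\label{pl}
Let $\omega$ be a finite positive measure on $\mathbb R^d$ whose Laplace transform is finite everywhere, and let $\omega^{*b}$ be its $b$-fold convolution. Suppose that some probability measure with bounded density with respect to $\omega$ has a mean $x_0$ with all coordinates negative. Then
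\[
\sup_{\delta>0}\ \liminf_{b\to\infty}\frac1b\ln\omega^{*b}\{x:\ x_i<-\delta b\text{ for all }i\}
\ \ge\ \inf_{\lambda\ge0}\ \ln\int e^{-\ip\lambda x}\,d\omega(x).
\]
\end{proposition}

\begin{IEEEproof}
Normalizing $\omega$ changes both sides by the same constant, so assume that it is a probability measure. Let ${\cal I}$ be the Legendre transform of its logarithmic moment generating function. Cram\'er's theorem \cite[Thm.~2.2.30]{DZ} gives $\liminf_b b^{-1}\ln\omega^{*b}(bO)\ge-\inf_O{\cal I}$ for every open set $O$. The left side is therefore at least $-\inf_{x<0}{\cal I}(x)$.

If the density is bounded by $c$, Jensen's inequality gives ${\cal I}(x_0)\le\ln c<\infty$. By convexity along segments towards $x_0$, the infimum over $x<0$ equals the infimum over $x\le0$. The point $x_0$ also verifies Slater's condition, so Lagrange duality gives
\[
\inf_{x\le0}{\cal I}(x)=\sup_{\lambda\ge0}\ \inf_x\,[{\cal I}(x)+\ip\lambda x]
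=-\inf_{\lambda\ge0}\ \ln\int e^{-\ip\lambda x}\,d\omega(x).
\]
\end{IEEEproof}

\end{document}
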